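# Balancing the Pairs Removes Every Trap from Same/Not-Same Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multibatch method learns face signatures by minimizing a hinge loss over all "same" and "not-same" pairs, with one learned threshold. Its analysis gives all pairs equal weight, while its implementation weights the not-same pairs down to suit the benchmark. We ask what this reweighting does to the optimization problem when the signatures are free variables. The answer depends on a single ratio $\kappa$ of not-same weight to same weight. If $\kappa\le1$, every local minimum has zero loss, for any number of identities and in any dimension, even on the line. If $\kappa<1$, as in the implementation, then $T$ steps of slightly perturbed Multibatch SGD have average expected loss $O(T^{-1/4})$ from any initial signatures. The constant $1$ is sharp. With equal weights, ten or more identities of $n\ge2$ images each have bad local minima in every dimension below $n$.

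## 1 Introduction

A face verification system maps each image to a signature in $\mathbb R^d$, and accepts two images as the same person when their signatures are closer than a global threshold. Tadmor et al. [11] train such a system directly, with a hinge loss on all pairs of a mini-batch. They illustrate the difficulty of this objective by an image of Bob that lies between two images of Alice and keeps them apart. Their remedy is a gradient estimate of lower variance. But a better gradient helps only if the full objective can escape such configurations.

Earlier work on the local minima of embedding losses follows three lines. The first treats the embeddings as free variables [5] and proves that every local minimum is global when $d$ is large relative to the number of classes $N$. This is known for regularized cross-entropy when $d>N$ [14] or $d=N$ [15]. Closest to us, Behnia and Thrampoulidis [1] prove it for the norm-constrained supervised contrastive loss when $d>N$ and the temperature is large enough. They show that the classes collapse at stationary points, and then descend along an unused dimension. Face recognition has no dimension to spare in this sense: [11] has $d=128$ and $N=12{,}000$.

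The second line shows that low dimensions can be hard. Least-squares fitting of squared distances can have bad local minima in the true dimension [2], although one extra dimension removes them [13]. For arbitrary weighted triplets, even finding a local solution of the triplet loss is CLS-hard when $d=1$ [12].

The third line concerns margin losses like that of [11]. Levi et al. [4] describe their global minimizers under label noise, and Sors et al. [10] find experimentally that the balance of positive and negative terms matters. We know of no earlier result that excludes bad local minima for the objective of [11] in low dimension.

Our question comes from a detail of [11]. The analysis there uses the plain average over pairs. The experiments weight down the not-same pairs, because the benchmark reports the equal error rate. *Does this reweighting decide whether training can get stuck?*

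We show that it does. The plain average has traps. The reweighted objective has none in any dimension, and any larger fixed share of weight on the not-same pairs brings them back. The main tool is an identity, proved in Section 2, which shows that under balanced weights, moving every signature toward the center of its identity never increases the loss. The identity also gives a Lyapunov function for SGD, from which we obtain a global convergence rate in Section 3.

## 2 Collapsing a Metric

There are $m$ images with labels $y_i\in[N]$, where $N\ge2$. Identity $a$ has a set $C_a$ of $n_a\ge2$ images, and $\bar n=\max_a n_a$. The variables are $z=(f_1,\dots,f_m,\theta)$, with signatures $f_i\in\mathbb R^d$ and threshold $\theta\in\mathbb R$. Let $y_{ij}=1$ for a same pair and $y_{ij}=-1$ for a not-same pair. Define
$$
D_{ij}=\|f_i-f_j\|^2,\qquad u_{ij}=1-y_{ij}(\theta-D_{ij}),\qquad L(z)=\sum_{i<j}\lambda_{ij}\,(u_{ij})_+ .\tag{1}
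$$
A pair is *violated* if $u_{ij}>0$. The weights $\lambda_{ij}=\lambda_{ji}>0$ depend only on the two identities, and $\mu_a$ denotes the weight of a pair inside $C_a$. The minimum of $L$ is zero for every $d\ge1$. The quantity that matters is
$$
\kappa=\max_i\ \frac{1}{n_{y_i}\mu_{y_i}}\sum_{j:\,y_j\ne y_i}\lambda_{ij}.\tag{2}
$$
For equal weights and equal class sizes, $\kappa=N-1$. For the weights implemented in [11], $\kappa=1-1/\bar n$ (see Section 4).

Call coefficients $\alpha_{ij}=\alpha_{ji}$ *admissible* at $z$ if $0\le\alpha_{ij}\le\lambda_{ij}$ and $\alpha_{ij}u_{ij}=\lambda_{ij}(u_{ij})_+$. The subdifferential $\partial L(z)$ consists of the vectors $g=\sum_{i<j}\alpha_{ij}\nabla u_{ij}$ with $\alpha$ admissible. The one-sided derivative of $L$ in direction $v$ is $\max_{g\in\partial L(z)}\langle g,v\rangle$. Hence every local minimum is *stationary*, meaning that $0\in\partial L(z)$.

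Let $c_a$, the *center* of identity $a$, be the mean of its signatures. An identity is *collapsed* if all its signatures are equal. Put
$$
\tau=(\theta-1)_+,\qquad Q(z)=\tfrac12\sum_i\|f_i-c_{y_i}\|^2+\tau^2 .
$$
Then $\nabla_{f_i}Q=f_i-c_{y_i}$ and $\partial_\theta Q=2\tau$. Finally, summing over unordered pairs, let
$$
S=\sum_{\text{same}}\lambda_{ij}(D_{ij}-\tau)_+,\qquad W=\sum_{\text{not-same}}\alpha_{ij}.
$$
When $\theta\ge1$, $S$ is the loss of the same pairs.

**Claim 1.** *For every $z$ and every admissible $\alpha$, the corresponding subgradient $g$ satisfies*
$$
\langle g,\nabla Q\rangle\ \ge\ 2(1-\kappa)S+2\tau W/\bar n .
$$

**Proof.** For $y_i=y_j$, including $i=j$, write $p_{ij}=D_{ij}-\tau$. A same pair has $\langle\nabla u_{ij},\nabla Q\rangle=2p_{ij}$. It also satisfies $\alpha_{ij}p_{ij}=\lambda_{ij}(p_{ij})_+$. Indeed, if $\theta\ge1$ then $p_{ij}=u_{ij}$, and if $\theta<1$ then $u_{ij}>0$ and $p_{ij}\ge0$.

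Now take $i\in C_a$ and $j\in C_b$ with $a\neq b$. Average the identity
$$
2\langle f_i-f_j,f_s-f_t\rangle=D_{it}+D_{js}-D_{is}-D_{jt}
$$
over uniform $s\in C_a$ and $t\in C_b$. This gives
$$
\begin{aligned}
\langle\nabla u_{ij},\nabla Q\rangle&=2\tau-2D_{ij}+2\langle f_i-f_j,c_a-c_b\rangle\\
&=2u_{ij}-\mathbb E_{s,t}\,[u_{it}+u_{js}+p_{is}+p_{jt}].
\end{aligned}
$$
For $y_t\ne y_i$, let $\bar\alpha_{it}$ be the mean of $\alpha_{ij}$ over $j\in C_{y_t}$. Let $\beta_i=n_{y_i}^{-1}\sum_{j:y_j\ne y_i}\alpha_{ij}$. Multiplying by $\alpha_{ij}$ and summing over all pairs, we obtain
$$
\begin{aligned}
\langle g,\nabla Q\rangle={}&\sum_i\sum_{t:\,y_t\ne y_i}\big[\lambda_{it}(u_{it})_+-\bar\alpha_{it}u_{it}\big]\\
&+\sum_i\sum_{s\in C_{y_i}\setminus\{i\}}\big[\mu_{y_i}(p_{is})_+-\beta_ip_{is}\big]+\tau\sum_i\beta_i .
\end{aligned}\tag{3}
$$
The last term comes from $p_{ii}=-\tau$. The first sum is nonnegative because $0\le\bar\alpha_{it}\le\lambda_{it}$. The second is at least $2(1-\kappa)S$ because $0\le\beta_i\le\kappa\mu_{y_i}$. Finally, $\sum_i\beta_i\ge2W/\bar n$. ∎

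Averaging distances over a class is the device that Tadmor et al. use, in their Claim 1, to turn a zero-loss metric into a multiclass classifier. Here it is applied at arbitrary points, where it tracks how violations move. Contracting the identities averages the not-same violations among themselves, which cannot increase their total. It also transfers violation from same pairs to not-same pairs, at an exchange rate of at most $\kappa$.

The triplet loss of Schroff et al. [8] is described in [11] as an easier surrogate. The same computation shows that it is balanced automatically. For signatures without a norm constraint, let $u_{ikj}=1+D_{ik}-D_{ij}$ and
$$
L_{\rm tri}=\sum_{a\ne b}\ \mathbb E_{i\ne k\in C_a,\ j\in C_b}\,(u_{ikj})_+ .
$$

**Claim 2.** *For every $d\ge1$, every local minimum of $L_{\rm tri}$ has zero loss.*

**Proof.** Omit $\tau$ from $Q$. Averaging over $s\in C_a$ and $t\in C_b$ as above gives
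$$
\langle\nabla u_{ikj},\nabla Q\rangle=2u_{ikj}-\mathbb E_{s,t}[u_{ist}+u_{jts}].
$$
Let $h_{ib}=\mathbb E_{s\ne i,t}(u_{ist})_+$ and $\rho_i=n_a^{-1}\mathbb E_{s\ne i}D_{is}$. Then $\mathbb E_{s,t}u_{ist}\le h_{ib}-\rho_i$ and $\sum_{a\ne b}\mathbb E_{i\in C_a}h_{ib}=L_{\rm tri}$. So a subgradient $g$ with coefficients $\alpha_{ikj}\in[0,1]$ satisfies
$$
\langle g,\nabla Q\rangle\ge 2L_{\rm tri}-2L_{\rm tri}+\sum_{a\ne b}\mathbb E\,[\alpha_{ikj}(\rho_i+\rho_j)].
$$
At a local minimum take $g=0$. Then both identities of any triplet with $\alpha_{ikj}>0$ are collapsed. The equation $\langle g,f\rangle=0$ becomes $\sum_{a\ne b}\mathbb E[\alpha_{ikj}D_{ij}]=0$, so these two identities occupy a single point.

Scaling all signatures by $1+\epsilon$ therefore leaves the violated triplets unchanged and makes $u_{ikj}<0$ for all the others. For small $\epsilon>0$ we are still at a local minimum. If some triplet is violated, a small translation of one of its identities now lowers the loss, a contradiction. ∎

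## 3 Traps and the Multibatch Method

We now return to the objective (1).

**Theorem 1.** *Let $\kappa\le1$ and $d\ge1$.*

- *From every $z$ there is a continuous path to zero loss along which $L$ never increases.*
- *At every stationary point of positive loss, two identities have the same center.*
- *Every local minimum has zero loss.*

The proof is in Appendix A. For the converse we use a notion stronger than a bad local minimum, which excludes plateaus with a free exit.

**Definition 1 (trap).** A *trap* is a local minimum $z^*$ with $L(z^*)>0$ such that, for some $\epsilon>0$, every continuous path from $z^*$ to a point of smaller loss reaches loss at least $L(z^*)+\epsilon$.

**Theorem 2.** *Let every identity have $n$ images. Up to a common factor, give same pairs weight $1$ and not-same pairs weight $\lambda$, so that $\kappa=\lambda(N-1)$.*

- *For every $\epsilon>0$ there is $n_0$ such that, if $N\ge3$, $n\ge n_0$ and $\kappa\ge1+\epsilon$, then $L$ has a trap in dimension $d=N$.*
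- *If $N\ge10$ and $\frac1{N-2}<\lambda\le1$, then for all large $n$, $L$ has a trap in every dimension $1\le d\le n-1$. For $\lambda=1$ this holds for every $n\ge2$.*

The proof is in Appendix B. The first part shows that the constant in Theorem 1 is sharp. The second shows that the dimension has almost no effect on the transition. For each $d$ and $N\ge10$, the critical weight for large classes lies between $\frac1{N-1}$ and $\frac1{N-2}$.

The appendix also verifies two small examples. With equal weights, four images of Bob between two images of Alice form a trap on the line. And if $\theta$ is frozen at a value above $25/7$, a trap can occur even when $\kappa\le1$. So it matters that the threshold is learned.

Since $L$ is neither smooth nor convex, Theorem 1 does not by itself give a convergence rate. To obtain one, normalize $\sum_{i<j}\lambda_{ij}=1$ and let $\lambda_{\min}$ be the smallest weight. A Multibatch gradient estimate has the form
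$$
\hat\nabla=\sum_{i<j}\hat\lambda_{ij}\,\mathbf 1[u_{ij}>0]\,\nabla u_{ij}.
$$
The random weights $\hat\lambda_{ij}\ge0$ are drawn afresh at each step, sum to $1$, and have mean $\lambda_{ij}$. We use no other property of the sampling. Starting with $\theta\ge1$, iterate
$$
z\leftarrow z-\eta(\hat\nabla+\xi),\qquad\text{then}\qquad\theta\leftarrow\max(\theta,1).\tag{4}
$$
The vector $\xi$ is zero in the coordinate $\theta$. Its other entries are independent $\mathcal N(0,\sigma^2)$ variables, where $0<\sigma^2\le1/(md)$. Keeping the threshold at least $1$ follows [9], and adding noise to leave saddle points follows [3, 6].

**Theorem 3.** *Run (4) for $T$ steps with $\eta=1/(6\sqrt T)$.*

- *If $\kappa<1$, then for every $d\ge1$ and every initial point with $\theta\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,L(z^{(t)})\le K\,T^{-1/4},
$$
*where $K$ is a polynomial in $m$, $1/\lambda_{\min}$, $1/(1-\kappa)$, $1/\sigma$ and $\|z^{(0)}\|$.*
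- *If $z^{(0)}$ is the trap constructed for the first part of Theorem 2, then with probability $1-O(1/T)$ every iterate has loss at least $L(z^{(0)})>0$.*

The proof is in Appendix C. It reads Claim 1 in the opposite direction: since descent on $Q$ does not increase $L$, descent on $L$ does not increase $Q$. This controls the spread of each identity. A second potential controls the separation of the centers.

## 4 Consequences for Face Recognition

Tadmor et al. form a batch from 16 random identities with 16 random images each, and weight the pairs so that the two kinds of error count equally. We read this as giving half of the total weight to each kind of pair. More generally, suppose the not-same pairs receive a share $\omega\in(0,1)$. For $i\in C_a$ and $j\in C_b$, the expected weights are
$$
\mu_a=\frac{2(1-\omega)}{Nn_a(n_a-1)},\qquad\lambda_{ij}=\frac{2\omega}{N(N-1)n_an_b},
$$
and therefore
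$$
\kappa=\frac{\omega}{1-\omega}\Big(1-\frac1{\bar n}\Big).
$$
By Theorems 1 and 2, **the choice $\omega=1/2$ is exactly the largest share that is free of traps for all training sets and dimensions.** At this share, $1/\lambda_{\min}$ and $1/(1-\kappa)$ are polynomial in $m$.

With equal weights, traps can be severe at the scale of [11]. Take $N=12{,}000$, $n=216$ and $d=128$, which gives about 2.6 million images. Appendix B exhibits a trap whose threshold rejects more than 98% of the same pairs.

Theorem 1 needs less than completely free signatures. Suppose the network ends in a linear layer, $f_i=A\phi(x_i)$, where a constant feature may supply the bias. Suppose also that the current features can fit the labels linearly, so that $H\phi(x_i)=e_{y_i}$ for some matrix $H$ and all $i$. Then all three conclusions hold when only $(A,\theta)$ varies.

To see this, note that the attainable points $z$ form a linear space that contains every collapsed configuration. Every path and direction in Appendix A lies in this space. A linear map is open onto its image, so a local minimum in $(A,\theta)$ is a local minimum on the space. At a stationary point some subgradient is orthogonal to the space, and the proof uses no more than this. In particular, when $\kappa\le1$, any local minimum of the whole network with such features has zero loss.

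These results concern the training loss. They do not address generalization or the probability that a random initialization finds a trap, and Theorem 3 is proved only for free signatures.

## 5 Summary

A weighting chosen to match a benchmark also determines whether the same/not-same objective has traps. For $\kappa\le1$, collapsing the identities and then separating them leads downhill to zero loss in every dimension. For $\kappa<1$, perturbed Multibatch SGD approaches zero loss at a polynomial rate. For every fixed $\kappa>1$, there are training sets on which both conclusions fail.

## References

[1] T. Behnia and C. Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884, 2024.

[2] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662, 2025.

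[3] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In *COLT*, 2015.

[4] E. Levi, T. Xiao, X. Wang, and T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162, 2020.

[5] D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[6] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.

[7] B. Roth and W. Whiteley. Tensegrity frameworks. *Transactions of the AMS*, 265:419–446, 1981.

[8] F. Schroff, D. Kalenichenko, and J. Philbin. FaceNet: A unified embedding for face recognition and clustering. arXiv:1503.03832, 2015.

[9] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[10] A. Sors, R. Sampaio de Rezende, S. Ibrahimi, and J.-M. Andreoli. Simple and effective balance of contrastive losses. arXiv:2112.11743, 2021.

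[11] O. Tadmor, Y. Wexler, T. Rosenwein, S. Shalev-Shwartz, and A. Shashua. Learning a metric embedding for face recognition using the Multibatch method. arXiv:1605.07270, 2016.

[12] J. Yan, Y. Luo, V. Chatziafratis, I. Panageas, P. Shahkar, and S. Stavroulakis. The complexity of finding local optima in contrastive learning. arXiv:2509.16898, 2025.

[13] L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.

[14] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375, 2021.

[15] Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.

## A Appendix: Proof of Theorem 1

**The path.** First *contract*, by setting
$$
f_i(t)=c_{y_i}+e^{-t}(f_i-c_{y_i}),\qquad\theta(t)=\theta-(1-e^{-2t})\tau .
$$
This curve solves $\dot z=-\nabla Q(z)$. By Claim 1, the right derivative of the locally Lipschitz function $L(z(t))$ is nonpositive. Adding the limit point at $t=\infty$ gives a nonincreasing path. At its end all identities are collapsed and $\theta\le1$.

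From any such point, *expand*. Put $v_a=\Lambda c_a+ae_1$, with $\Lambda$ so large that $\langle v_a-v_b,c_a-c_b\rangle>0$ whenever $c_a\ne c_b$. The vectors $v_a$ are distinct. With $\gamma=\frac12\min_{a\ne b}\|v_a-v_b\|^2$, set
$$
f_i(t)=c_{y_i}+tv_{y_i},\qquad\theta(t)=\min(1,\theta+\gamma t^2).
$$
Every not-same $u_{ij}$ decreases strictly to $-\infty$. Every same $u_{ij}=1-\theta(t)$ decreases strictly until it vanishes. So $L$ decreases strictly until it reaches zero, which happens in finite time.

**Stationary points.** Suppose that $L(z)>0$ and that an admissible $\alpha$ gives $g=0$. The coordinate $\theta$ gives $\sum_{\text{same}}\alpha_{ij}=W$. Some pair is violated, so $W>0$. Since $\kappa\le1$, every summand in (3) is nonnegative, and hence zero. In particular, $\tau=0$ and $p_{is}=D_{is}$.

Suppose identity $a$ is not collapsed. Then each $i\in C_a$ has some $s\in C_a$ with $p_{is}>0$, which forces $\beta_i=\mu_a$. By (2),
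$$
\alpha_{ij}=\lambda_{ij}\qquad\text{for all }i\in C_a,\ j\notin C_a.\tag{5}
$$
Let $W_{ab}=\sum_{i\in C_a,j\in C_b}\alpha_{ij}$. For any $a\ne b$, either both identities are collapsed or $\alpha$ is constant on $C_a\times C_b$. In both cases,
$$
\sum_{i\in C_a,\,j\in C_b}\alpha_{ij}(f_i-f_j)=W_{ab}(c_a-c_b).
$$
Pairing $g$ with the direction $(c_{y_1},\dots,c_{y_m},0)$ now gives
$$
\sum_{a<b}W_{ab}\|c_a-c_b\|^2=0.\tag{6}
$$
Since $W>0$, two centers coincide.

**Local minima.** Suppose this $z$ is a local minimum. If all identities are collapsed, the expansion lowers the loss immediately. So some identity $a$ is not collapsed, and by (5) and (6) all centers coincide.

By (5), a not-same pair that involves a non-collapsed identity has $D_{ij}\le\theta+1$. Some such pair has $D_{ij}>0$, so $\theta+1>0$. All other not-same pairs have $D_{ij}=0$.

The contraction multiplies every $D_{ij}$ by $e^{-2t}$ and fixes $\theta$. Thus every not-same pair is violated at $z(t)$ for $t>0$. For small $t$, the point $z(t)$ is again a local minimum, because $L(z(t))\le L(z)$. At this point translate $C_a$ by $\epsilon e_1$. The term linear in $\epsilon$ vanishes because the centers coincide. So for small $\epsilon$ the loss changes by $-\epsilon^2\sum_{i\in C_a,j\notin C_a}\lambda_{ij}<0$, a contradiction. ∎

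## B Appendix: Proof of Theorem 2

Each construction gives admissible coefficients with $g=0$. Call a pair *pinned* if $0<\alpha_{ij}<\lambda_{ij}$. We check that any velocity $(v,\dot\theta)$ that preserves the pinned $u_{ij}$ to first order is an infinitesimal rigid motion with $\dot\theta=0$. Lemma 1 below then shows that the point is a trap.

**First part.** For large $n$, write $n=n_++n_-$ with $1<n_+/n_-<1+\epsilon$ and $(n_+-n_-)^2>n$. Set $\theta=1$. Place a cluster of $n_+$ images of identity $a$ at $e_a\in\mathbb R^N$, and a cluster of $n_-$ images at $-e_a$. With $P=n_+n_-$, use the following coefficients.

| Pair | $u_{ij}$ | $\alpha_{ij}$ |
|---|---|---|
| same, opposite clusters | $4$ | $1$ |
| same, one cluster | $0$ | $P\big/\big(\binom{n_+}2+\binom{n_-}2\big)$ |
| not-same, clusters of sizes $k,k'$ | $0$ | $P/((N-1)kk')$ |

The pairs in the second row are pinned because $(n_+-n_-)^2>n$. Those in the third are pinned because $n_+/n_-<\kappa$.

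The same and the not-same coefficients each sum to $2NP$, so $g_\theta=0$. For an image in a cluster of size $k$ at $se_a$, where $s=\pm1$,
$$
\tfrac12g_i=\frac Pk\,2se_a-\frac{P}{(N-1)k}\sum_{b\ne a}\sum_{s'=\pm1}(se_a-s'e_b)=0 .
$$

A pinned same pair forces $\dot\theta=0$. Every not-same pair then satisfies $\langle f_i-f_j,v_i-v_j\rangle=0$. The vectors $se_a\pm e_b$ with $b\ne a$ span $\mathbb R^N$, so all images of a cluster have the same velocity. Write it as $t_a+sr_a$. For $a\neq b$ and all signs,
$$
\langle se_a-s'e_b,\ t_a-t_b+sr_a-s'r_b\rangle=0 .
$$
Comparing the coefficients of $s$, $ss'$ and $1$ gives
$$
(t_a)_a=(t_b)_a,\qquad(r_a)_b+(r_b)_a=0,\qquad(r_a)_a+(r_b)_b=0 .
$$
So all $t_a$ are equal and, since $N\ge3$, the matrix with columns $r_a$ is skew-symmetric. This is a rigid motion.

**Second part.** Let $M=\lfloor1/\lambda\rfloor+2$. Then $3\le M\le N-1$ and $0<\lambda(M-1)-1\le\lambda$. Write $n=k_0+\dots+k_d$ with positive integers, and let $R=\sum_lk_l^2$. By halving $n$ and then subdividing, we can arrange that $R\le(n^2+1)/2$.

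Set $\theta=1$ and form $G\ge1$ groups of $M$ identities, with $GM<N$. Give each group a regular simplex in $\mathbb R^d$ with squared side $2$. Every identity in the group puts $k_l$ images at vertex $l$. Collapse each remaining identity to a point, and place all these simplices and points far apart.

For each group, with image set $I$, define
$$
F_I=\sum_{i<j\in I}\lambda_{ij}(u_{ij})_++B(1-\theta)_+,\qquad B=\frac{N-GM}{G}\binom n2 .
$$
Every same pair has $u_{ij}\ge1-\theta$. Hence $L\ge\sum_IF_I$ everywhere, with equality at our point. We apply Lemma 1 to each $F_I$, as a function of $\theta$ and the signatures in $I$, with the following coefficients.

| Term | $u$ | $\alpha$ |
|---|---|---|
| same, different vertices | $2$ | $1$ |
| not-same, different vertices | $0$ | $1/(M-1)$ |
| not-same, one vertex | $2$ | $\lambda$ |
| same, one vertex | $0$ | $\zeta$ |
| the term $B(1-\theta)_+$ | $0$ | $\zeta B$ |

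For each image and each other vertex, the contributions of the first two rows cancel, both in $g_i$ and in $g_\theta$. The remaining rows affect only $g_\theta$, which vanishes when
$$
\zeta\,\big(M(R-n)/2+B\big)=\lambda\tbinom M2R .
$$
This gives $0<\zeta<1$ exactly when
$$
GM\big[(\lambda(M-1)-1)R+n^2\big]<Nn(n-1).\tag{7}
$$

Assume (7). The last row is pinned and forces $\dot\theta=0$. The second row is also pinned. Take two images $i,i'$ at one vertex. Since $M\ge3$, every other vertex has an image $j$ whose identity differs from both of theirs. Thus $v_i-v_{i'}$ is orthogonal to every edge at their vertex, and $v_i=v_{i'}$. The velocities of the $d+1$ vertices extend to an affine map. It preserves all edge lengths to first order, so its linear part is skew-symmetric by polarization.

So Lemma 1 applies. Let $\rho$ be the sum over the groups of the distances to their orbits. Then $L\ge L(z^*)+\gamma\rho$ whenever $\rho\le\rho_0$, and $z^*$ is a trap.

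It remains to check (7) with $G=1$. For large $n$ it suffices that $M+M\lambda/2<N$. Note that $M\lambda\le1+2\lambda$. If $\lambda<1/2$, the left side is below $M+1\le N$. Otherwise $M\le4$, and the left side is at most $5.5$. For $\lambda=1$ we have $M=3$, and
$$
3(R+n^2)\le(9n^2+3)/2<10n(n-1)\qquad\text{for all }n\ge2 .
$$
This completes the proof. ∎

**The example of Section 4.** Take $\lambda=1$ and $G=3940$. Let $87$ of the $k_l$ equal $2$ and $42$ equal $1$, so that $R=390$. Then (7) reads $556{,}083{,}720<557{,}280{,}000$. The fraction of same pairs with $D_{ij}=2>\theta$ is $\frac{3G}{N}\cdot\frac{n^2-R}{n^2-n}>0.98$.

**The examples of Section 3.** With unit weights and $\theta=1$, put Alice at $\pm\sqrt2$ and four images of Bob at $0$. Give the Alice pair coefficient $1$ and all other pairs coefficient $1/2$. Then $g=0$. The Bob pairs force $\dot\theta=0$, and the not-same pairs force equal velocities.

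For frozen $\theta>25/7$ and $\kappa=\lambda\le1$, let $h=\sqrt{\theta-1}$, $s=\sqrt{\theta+1}$ and $t=s-h$, so that $h>3t$. Put Alice at $0,h$ and Bob at $t,s$. Give both same pairs coefficient $\lambda(h-2t)/h$, the pair at $0,s$ coefficient $\lambda(h-3t)/s$, and the three violated pairs coefficient $\lambda$. The gradient in the signatures vanishes. The three pinned pairs connect all four points, so only translations preserve them.

The following lemma adapts the first-order rigidity argument for tensegrities [7] to hinge losses. It applies with or without the variable $\theta$.

**Lemma 1.** *Let $F=\sum_r\lambda_r(u_r)_+$ be a finite sum with $\lambda_r>0$, where each $u_r$ is a polynomial invariant under isometries applied to all signatures. Let $\mathcal O$ be the orbit of $z^*$ under these isometries. Suppose that admissible coefficients satisfy $\sum_r\alpha_r\nabla u_r(z^*)=0$. Suppose also that every vector orthogonal to all pinned $\nabla u_r(z^*)$ is tangent to $\mathcal O$. Then there are $\gamma,\rho_0>0$ such that*
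$$
F(z)\ge F(z^*)+\gamma\operatorname{dist}(z,\mathcal O)\qquad\text{whenever }\operatorname{dist}(z,\mathcal O)\le\rho_0 .
$$
*In particular, every path from $z^*$ to a smaller value rises by at least $\gamma\rho_0$.*

**Proof.** The orbit is a closed smooth manifold. By invariance we may assume that $z^*$ is a nearest point of $\mathcal O$ to $z$, so $x=z-z^*$ is normal to $\mathcal O$. For $0\le\alpha\le\lambda$ and any real $u$,
$$
\lambda(u)_+\ge\alpha u+\min(\alpha,\lambda-\alpha)|u| .
$$
Pinned terms have $u_r(z^*)=0$. Summing over $r$ and expanding at $z^*$ gives
$$
F(z)\ge F(z^*)+\sum_{r\text{ pinned}}\min(\alpha_r,\lambda_r-\alpha_r)\,|\langle\nabla u_r(z^*),x\rangle|-O(\|x\|^2).
$$
By hypothesis the sum is a norm on the normal space, so it dominates the error for small $x$. ∎

## C Appendix: Proof of Theorem 3

We begin with the first part. The letter $K$ denotes a polynomial in the stated parameters, which may change from line to line.

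Let $h=\hat\nabla+\xi$. Given $z$, its mean is the subgradient $g$ with $\alpha_{ij}=\lambda_{ij}\mathbf 1[u_{ij}>0]$. Write $z'$ for the next iterate and put $\Gamma=S+\tau W$. We always have $\theta\ge1$ and $W\le1$. Every not-same pair has $u_{ij}\le\tau+2$, so
$$
L\le\Gamma+2W.\tag{8}
$$

**Bounding $\Gamma$.** A same pair has $D_{ij}\le4Q$, and a violated not-same pair has $D_{ij}\le\tau+2\le Q+3$. Since $\|\nabla u_{ij}\|^2=8D_{ij}+1$, it follows that $\mathbb E[\|h\|^2\mid z]\le32(Q+1)$.

The gradient of $Q$ is 2-Lipschitz, and clipping $\theta$ does not change $Q$. With $\gamma_1=2\min(1-\kappa,1/\bar n)$, Claim 1 gives
$$
\mathbb E[Q(z')+1\mid z]\le(1+32\eta^2)(Q(z)+1)-\gamma_1\eta\Gamma .
$$
Let $q=Q(z^{(0)})+1$. Since $32\eta^2T<1$, we have $\mathbb E[Q(z^{(t)})+1]\le3q$ for all $t\le T$. Summing over $t<T$ yields
$$
\eta^2\sum_t\mathbb E\|h^{(t)}\|^2\le3q,\qquad\eta\sum_t\mathbb E\,\Gamma^{(t)}\le4q/\gamma_1.\tag{9}
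$$

**A potential for the centers.** Let $r=\sqrt\eta\le1$. Let $\psi$ be the Huber function, equal to $\|x\|^2/(2r)$ for $\|x\|\le r$ and to $\|x\|-r/2$ otherwise. It is convex, with $\nabla\psi(x)=x/\max(\|x\|,r)$. Write $\delta_{ab}=c_a-c_b$ and define
$$
\Phi=\tfrac12\sum_an_a\|c_a\|^2-\sum_{a<b}n_an_b\,\psi(\delta_{ab}).
$$
The second sum lies between $0$ and $m\sum_an_a\|c_a\|$, so $-m^3/2\le\Phi\le\|z\|^2/2$.

For $i\in C_a$ we have $\nabla_{f_i}\Phi=c_a-\sum_kn_k\nabla\psi(\delta_{ak})$. Same pairs therefore contribute nothing to $\langle g,\nabla\Phi\rangle$, and
$$
\langle g,\nabla\Phi\rangle=2\sum_{a<b}\ \sum_{i\in C_a,\,j\in C_b}\alpha_{ij}\langle f_i-f_j,w_{ab}\rangle,\tag{10}
$$
where
$$
w_{ab}=\sum_kn_k\big[\nabla\psi(\delta_{ak})-\nabla\psi(\delta_{bk})\big]-\delta_{ab}.
$$
Clearly $\|w_{ab}\|\le2m+\|\delta_{ab}\|$. By convexity of $\psi$, each bracket has nonnegative inner product with $\delta_{ab}$. Keeping only $k\in\{a,b\}$ and using $n_a+n_b\ge4$, we get
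$$
\langle\delta_{ab},w_{ab}\rangle\ge\frac{2\|\delta_{ab}\|^2}{\max(\|\delta_{ab}\|,r)}\qquad\text{if }\|\delta_{ab}\|\le2.\tag{11}
$$

Let $\chi=1$ if two identities have centers within distance $r/2$, and $\chi=0$ otherwise. We claim that
$$
\langle g,\nabla\Phi\rangle\ge rW(1-\chi)-K\Gamma.\tag{12}
$$
Put $\rho=(\tau+S/\lambda_{\min})^{1/2}$ and $\epsilon=1/(4m+4)\le1/20$. Every same pair has $D_{ij}\le\rho^2$, so every signature is within $\rho$ of its center.

First suppose $\rho\ge\epsilon$. A violated not-same pair has $\|f_i-f_j\|\le\rho+2$ and $\|\delta_{ab}\|\le3\rho+2$. Its inner product in (10) has absolute value at most $(\rho+2)(2m+3\rho+2)\le K\rho^2$. Also $r\le\rho^2/\epsilon^2$. Hence $\langle g,\nabla\Phi\rangle-rW\ge-K\rho^2W$, and (12) follows from $\rho^2W\le\Gamma/\lambda_{\min}$.

Now suppose $\rho<\epsilon$. Fix $a<b$, and let $W_{ab}$ be as in Appendix A.

- If $\|\delta_{ab}\|\le1$, all pairs in $C_a\times C_b$ are violated, because $1+2\epsilon<\sqrt2$. Their weights are equal, so they contribute exactly $2W_{ab}\langle\delta_{ab},w_{ab}\rangle$ to (10). By (11) this is nonnegative, and it is at least $rW_{ab}$ when $\|\delta_{ab}\|>r/2$.
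- If $\|\delta_{ab}\|>1$ and some pair is violated, then $\|\delta_{ab}\|\le\sqrt{2+\epsilon^2}+2\epsilon<2$. By (11), $\langle f_i-f_j,w_{ab}\rangle\ge2-2\epsilon(2m+2)=1$. The contribution is again at least $rW_{ab}$.

Summing over $a<b$ proves (12).

**The effect of the noise.** Let $\Delta_{ab}$ be the change of $\delta_{ab}$ in one step, and put
$$
\mathcal B_{ab}=\psi(\delta_{ab}+\Delta_{ab})-\psi(\delta_{ab})-\langle\nabla\psi(\delta_{ab}),\Delta_{ab}\rangle\ \ge0 .
$$
The first term of $\Phi$ is half the squared norm of an orthogonal projection of $z$. Hence
$$
\Phi(z')\le\Phi(z)-\eta\langle h,\nabla\Phi\rangle+\eta^2\|h\|^2-\sum_{a<b}n_an_b\mathcal B_{ab}.
$$

Suppose $\|\delta_{ab}\|\le r/2$. Then $\mathcal B_{ab}=\|\Delta_{ab}\|^2/(2r)$ when $\|\Delta_{ab}\|\le r/2$, and by convexity $\mathcal B_{ab}$ is nondecreasing along rays in $\Delta_{ab}$. Given $z$ and $\hat\nabla$, the first coordinate of $\Delta_{ab}$ is Gaussian with variance
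$$
\sigma^2\eta^2(1/n_a+1/n_b)\ge4\sigma^2\eta^2/m .
$$
Whatever its mean, its absolute value is at least $\sigma\eta/\sqrt m$ with probability at least $1/2$. Since $\sigma\eta/\sqrt m\le r/2$, we obtain
$$
n_an_b\,\mathbb E[\mathcal B_{ab}\mid z]\ge\frac{\sigma^2\eta^2}{mr}=\gamma_2\,\eta r,\qquad\text{where }\gamma_2=\sigma^2/m\le1 .
$$
Combining this with (12) and $W\le1$ gives, for either value of $\chi$,
$$
\mathbb E[\Phi(z')\mid z]\le\Phi(z)-\gamma_2\eta^{3/2}W+K\eta\Gamma+\eta^2\,\mathbb E[\|h\|^2\mid z].
$$
Sum over $t<T$, and use (9) and the bounds on $\Phi$. This gives $\eta^{3/2}\sum_t\mathbb E\,W^{(t)}\le K$. By (8),
$$
\frac1T\sum_t\mathbb E\,L(z^{(t)})\le\frac K{\eta T}+\frac K{\eta^{3/2}T}\le KT^{-1/4}.
$$

**Second part.** Let $\mathcal O$, $\gamma$ and $\rho_0$ be given by Lemma 1 for the normalized loss, and decrease $\rho_0$ so that $\rho_0\le\gamma/4$. Now write $\rho=\operatorname{dist}(z,\mathcal O)$ and suppose $\rho\le\rho_0$. Let $z^*\in\mathcal O$ be nearest to $z$, and put $x=z-z^*$. With the coefficients $\alpha$ at $z$,
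$$
L(z^*)\ge\sum_{i<j}\alpha_{ij}u_{ij}(z^*)\ge L(z)-\langle g,x\rangle-2\rho^2 .
$$
Lemma 1 then gives $\langle g,x\rangle\ge\gamma\rho/2$.

Clipping does not increase the distance to $z^*$, whose threshold is $1$. So the next distance $\rho'$ satisfies
$$
\rho'^4\le\|x-\eta h\|^4\le\rho^4-4\eta\rho^2\langle h,x\rangle+8\eta^2\rho^2\|h\|^2+3\eta^4\|h\|^4 .
$$
The moments of $h$ are bounded on the set $\rho\le\rho_0$. Therefore
$$
\mathbb E[\rho'^4\mid z]\le\rho^4-2\gamma\eta\rho^3+O(\eta^2\rho^2+\eta^4)\le\rho^4+O(\eta^4),
$$
where the last step maximizes the increment over $\rho\ge0$.

Stop the process when $\rho$ first exceeds $\rho_0$. By Markov's inequality, this happens within $T$ steps with probability $O(\eta^4T)=O(1/T)$. Until then, Lemma 1 gives $L\ge L(z^{(0)})$. ∎
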